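# On the Optimal Convergence of Replay-Based Continual Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continual federated learning (CFL) system must learn a new task from distributed data while a small replay memory protects the earlier tasks. For the C-FLAG algorithm, Keshri, Shah and Prasad bound the squared gradient norm of the past-task loss by $O(1/\sqrt T)$ after $T$ communication rounds. We improve this to the optimal rate $O(1/T)$, for the same algorithm and step sizes. We then determine, up to an absolute constant, how many rounds are needed to be stationary on the past task and also stationary on the current task subject to not forgetting. C-FLAG attains this complexity, and we prove that no randomized first-order protocol does better, whatever its local computation budget. Finally, we give a variant that reaches $O(1/T)$ on the true past loss with no assumption on the memory bias, using a memory that grows with $T$.

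## 1 INTRODUCTION

A lifelong learner meets its tasks one after another and is expected to remain competent at all of them. When the data is produced on edge devices and cannot be pooled, the learner must also be federated. Consider a network of cameras that adapts a shared detector to a new season. Each camera keeps a few old frames and replays them while it trains on new ones. Communication is expensive, so the number of rounds needed to learn without forgetting is the quantity of interest.

Keshri et al. (2025) proposed C-FLAG for this setting. Their main result (Theorem 5) takes a constant step size on the memory and a step size $\beta_t<c/\sqrt T$ on the current data. It states that the smooth non-convex past loss $f$ satisfies

$$\min_t\ \mathbb E\|\nabla f(x_t)\|^2=O(1/\sqrt T).\tag{1}$$

A bound on $\nabla f$ describes only half of the problem, because a learner that ignores the new task can satisfy it too. We therefore sharpen (1) and also determine how much learning is compatible with it.

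**Contributions:**

- We replace (1) by $O(1/T)$ for the average over all rounds, without the bounded memory gradient assumption of Keshri et al. (Theorem 3).
- We bound both tasks at a single iterate (Theorem 4). From a model that fits the memory, the squared errors are $O(1/T)$ on the past task and $O(1/\sqrt T)$ on the current one. At this current-task accuracy, the centralized bound of Cao et al. (2025) gives $O(1/\sqrt T)$ on the past task.
- We prove a matching lower bound for the two-task trade-off, against all randomized first-order protocols (Theorem 6). To our knowledge, no such bound was known even for a single machine.
- We remove the remaining assumptions on the current gradient and on the bias, using an adaptive learning rate and a recursive memory gradient (Theorems 7 and 8).

## 2 PROBLEM FORMULATION

There are $N$ clients with weights $p_i\ge0$ summing to one. Client $i$ has past data $\mathcal P^i$, a memory $\mathcal M^i$ drawn from $\mathcal P^i$, and current data $\mathcal C^i$. Let $f_i$, $f_i^\dagger$ and $g_i$ be its average losses on these sets, and let $g_{i,j}$ be the loss of sample $j\in\mathcal C^i$. Put

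$$f=\sum_ip_if_i,\qquad f^\dagger=\sum_ip_if_i^\dagger,\qquad g=\sum_ip_ig_i .$$

For a fixed initial model $x_0$, write

$$\Delta_f=f(x_0)-\inf f,\qquad \Delta^\dagger=f^\dagger(x_0)-\inf f^\dagger,\qquad \Delta_g=g(x_0)>0.$$

We call $\Delta^\dagger=0$ a *warm start*. It occurs, for example, when the losses are nonnegative and $x_0$ has zero loss on the past data.

Stability is measured by $\|\nabla f(x)\|$. Since the tasks may conflict, $\nabla g$ need not be small at any stable point. We measure the remaining learning by

$$R^\dagger(x)=\min_{\mu\ge0}\|\nabla g(x)+\mu\nabla f^\dagger(x)\|,$$

and define $R(x)$ in the same way with $f$ in place of $f^\dagger$. This is the norm of the A-GEM update (Chaudhry et al., 2019) and the residual used by Cao et al. (2025). If $R^\dagger(x)\le\delta$, every unit direction along which $g$ falls at a rate above $\delta$ increases the memory loss to first order.

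## 3 C-FLAG ALGORITHM

We recall the update analyzed in the supplement of Keshri et al. (2025). Round $t$ has three steps.

1. The server aggregates and broadcasts $\nabla g(x_t)$ and the memory gradient $v_t=\nabla f^\dagger(x_t)$.
2. Client $i$ sets $x^i_{t,0}=x_t$. For $k=0,\dots,E-1$ it computes
$$x^i_{t,k+1}=x^i_{t,k}-\beta_t\Big(\nabla g(x_t)-\nabla g_i(x_t)+\frac1{|\mathcal C^i|}\sum_{j\in\mathcal C^i}\nabla g_{i,j}\big(x^i_{t,\tau^i_{k,j}}\big)\Big).$$
3. The server sets $x_{t+1}=\sum_ip_ix^i_{t,E}-\alpha v_t$.

Here $\tau^i_{k,j}\in\{0,\dots,k\}$ is the last local step at which the gradient of sample $j$ was refreshed. We allow any refresh order that does not depend on the memory. Throughout,

$$\lambda_t=\beta_tE/\alpha,\qquad \theta=1-1/E,\qquad b_t=v_t-\nabla f(x_t).$$

Thus $\lambda_t\ge0$ is the weight of the current task relative to the memory, and $b_t$ is the memory bias.

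## 4 CONVERGENCE ANALYSIS

This section gives the upper and lower bounds. All proofs are in the supplementary material.

**Assumption 1 (Smoothness).** Every per-sample loss is nonnegative and $L$-smooth.

**Assumption 2 (Bounded bias).** One of the following holds.

- (a) The memory is frozen, and $\|\nabla f^\dagger-\nabla f\|^2\le m\|\nabla f\|^2$ everywhere, with $m<1$. Set $\kappa=1-m$.
- (b) Conditionally on the earlier rounds, $\mathbb E_tb_t=0$ and $\mathbb E_t\|b_t\|^2\le m\|\nabla f(x_t)\|^2$, with any $m\ge0$. Set $\kappa=1$.

**Assumption 3 (Task gap).** For all $x$, $\|\nabla g(x)\|\le G+\|\nabla f^\dagger(x)\|$.

Keshri et al. use the same relative bound on the bias. Their algorithm freezes the memory, while their proof treats the bias as having mean zero along the trajectory. Assumption 2 covers both readings. Section 7 shows that for a frozen memory with $m>1$, even (1) can fail.

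Assumption 3 is implied by a condition in their proof, whose constant requires $\omega<\infty$ for a quantity satisfying

$$\omega^2\ge\sum_ip_i\sup_x\|\nabla g_i(x)-\nabla\tilde h_i(x)\|^2 .$$

Here $\tilde h_i=\pi_if_i^\dagger+(1-\pi_i)g_i$ is the average loss on $\mathcal M^i\cup\mathcal C^i$. Since $\nabla g_i-\nabla\tilde h_i=\pi_i(\nabla g_i-\nabla f_i^\dagger)$, one can take $G=\omega/\min_i\pi_i$.

We do not use their assumption $\|\nabla f_i^\dagger\|\le r_i\|\nabla g\|$. Up to Theorem 3, we need from Assumption 1 only that $f$ and the $g_{i,j}$ are $L$-smooth and that $\Delta_f<\infty$.

The first lemma shows that local steps and stale gradients cause an error of second order in $\lambda_t$.

**Lemma 1.** *Let Assumption 1 hold and $\beta_tE\le1/(2L)$. For any vector $v_t$,*

$$x_{t+1}=x_t-\alpha\big(v_t+\lambda_t\nabla g(x_t)+\xi_t\big),\qquad \|\xi_t\|\le\theta L\alpha\lambda_t^2\|\nabla g(x_t)\|.$$

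The rate (1) comes from bounding the interference between the tasks by a term linear in $\beta_t$. The next lemma absorbs the interference into the descent on $f$, which leaves only a quadratic term.

**Lemma 2.** *Let Assumptions 1 and 2 hold, $\alpha\le\frac1{L(1+m)}$ and $\beta_tE\le\frac1{2L}$. Then*

$$\mathbb E[f(x_{t+1})-f(x_t)]\le-\frac{\alpha\kappa}4\,\mathbb E\|\nabla f(x_t)\|^2+\frac{4\alpha}\kappa\,\mathbb E\big[\lambda_t^2\|\nabla g(x_t)\|^2\big].$$

**Theorem 3.** *Let Assumptions 1–3 hold, $\alpha\le\frac1{L(1+m)}$ and $\lambda_t\le\lambda\le\frac{\kappa}{12\sqrt{1+m}}$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{8\Delta_f}{\alpha\kappa T}+\frac{64\lambda^2G^2}{\kappa^2}.$$

*In particular, let $\alpha=\frac1{L(1+m)}$, $\beta_t\le c/\sqrt T$ and $T\ge144c^2E^2L^2(1+m)^3/\kappa^2$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac1T\left(\frac{8L(1+m)\Delta_f}{\kappa}+\frac{64c^2E^2L^2(1+m)^2G^2}{\kappa^2}\right).$$

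*Under Assumption 2(a), both bounds hold on every run, without expectations.*

The number of rounds needed for gradient norm $\varepsilon$ thus falls from $O(\varepsilon^{-4})$ to $O(\varepsilon^{-2})$. We next show that the current task is learned at the same time. The stopping rule uses only gradients that the server already holds, and $\Delta^\dagger$ may be replaced by any upper bound.

**Theorem 4.** *Let Assumption 1 hold with a frozen memory, $\alpha\le1/L$ and $\lambda_t=\lambda\in(0,\frac1{12}]$. Let $G$ be the constant of Assumption 3 or, without that assumption, $G=\sqrt{2L(\Delta_g+\Delta^\dagger/\lambda)}$. Put $\rho^2=\frac{4(\Delta^\dagger+\lambda\Delta_g)}{\alpha T}$, and let $\tau$ be the first $t$ with*

$$\|\nabla f^\dagger(x_t)+\lambda\nabla g(x_t)\|\le\max\{\rho,\ 2\theta\lambda^2\|\nabla g(x_t)\|\}.$$

*Then $\tau<T$, we have $f^\dagger(x_t)\le f^\dagger(x_0)+\lambda\Delta_g$ for all $t\le\tau$, and*

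$$\|\nabla f^\dagger(x_\tau)\|\le2(\rho+\lambda G),\qquad R^\dagger(x_\tau)\le\max\{\rho/\lambda,\ 3\theta\lambda G\}.$$

*Under Assumption 2(a), also $\|\nabla f(x_\tau)\|\le2(\rho+\lambda G)/(1-\sqrt m)$.*

With a warm start and $\beta_t=c/\sqrt T$, the theorem gives

$$\|\nabla f^\dagger(x_\tau)\|^2=O(1/T),\qquad R^\dagger(x_\tau)^2=O(1/\sqrt T).\tag{2}$$

More generally, fix $\varepsilon,\delta\in(0,G]$, and take $E=1$ if $\varepsilon>\delta$. Choose $\alpha=1/L$, $\lambda=\varepsilon/(12G)$ and $T=\lceil576\,T^\star\rceil$, where

$$T^\star(\varepsilon,\delta)=\frac{L\Delta^\dagger G^2}{\varepsilon^2\delta^2}+\frac{L\Delta_gG}{\varepsilon\delta^2}.\tag{3}$$

Then $\rho\le\lambda\delta$, so $\|\nabla f^\dagger(x_\tau)\|\le\varepsilon$ and $R^\dagger(x_\tau)\le\delta$.

We now show that both terms of (3) are necessary. A *protocol* proceeds in exchanges. In each exchange, every client makes up to $Q$ adaptive queries for values and gradients of its own losses, at arbitrary points. All parties then share everything they know. The budget $Q$ is any finite number independent of the dimension. Shared randomness is allowed, and the output is any function of the transcript. One round of C-FLAG takes two exchanges.

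**Lemma 5.** *There is an absolute constant $A\ge1$ with the following property. For all integers $K,Q\ge1$, there are a dimension $d$ and a random pair of functions $c_1,c_2:\mathbb R^d\to\mathbb R$ such that:*

1. *Each $c_i$ is $A$-smooth, $c_i(0)=0$, $c_i\ge-AK$ and $\|\nabla c_i\|^2\le AK$.*
2. *If client $i$ holds $c_i$, the output $z$ of any protocol with fewer than $K$ exchanges satisfies, with probability at least $1/2$,*
$$\|\nu_1\nabla c_1(z)+\nu_2\nabla c_2(z)\|>\tfrac12\quad\text{for all }\nu_1,\nu_2\in[1,3].$$

At a warm start the past task is already solved, so its values cannot supply the difficulty. We instead use $c_1,c_2$ to shape its set of minimizers, which the learner must follow to improve on the current task. The past loss needs slope only of order $\varepsilon$ away from this set. The set can therefore have curvature of order $L/\varepsilon$, which produces the second term of (3).

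**Theorem 6.** *There is an absolute constant $c_0>0$ with the following property. Let $L,\Delta_g,G>0$ and $\Delta^\dagger\ge0$, with $G^2\le2L\Delta_g$. Let $0<\varepsilon\le G/64$ and $0<\delta\le G/4$. For every protocol with $T\le c_0T^\star(\varepsilon,\delta)-1$ exchanges, there is a two-client instance such that:*

- *Assumption 1 holds, $f^\dagger=f$, and $\|\nabla g\|\le G$ everywhere;*
- *$f(x_0)\le\Delta^\dagger$ and $g(x_0)\le\Delta_g$;*
- *with probability at least $1/2$, the output $x$ has $\|\nabla f(x)\|>\varepsilon$ or $R(x)>\delta$.*

The condition $G^2\le2L\Delta_g$ admits the value of $G$ that Theorem 4 uses at a warm start. In the stated range, the minimax number of rounds is therefore $\Theta(T^\star)$ once $T^\star$ exceeds an absolute constant.

At a warm start with the other constants fixed, every protocol has $\varepsilon\delta^2=\Omega(1/T)$ in the worst case. Hence **neither rate in (2) can be improved while keeping the other.**

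## 5 ADAPTIVE LEARNING RATES AND RECURSIVE REPLAY

Assumption 3 serves only to control $\lambda_t\|\nabla g(x_t)\|$. The server can control this product directly by slowing down whenever the current loss exceeds its initial value:

$$\lambda_t=\lambda w_t,\qquad w_t=\sqrt{\Delta_g/\max\{\Delta_g,\ g(x_t)\}}.\tag{4}$$

This form of clipping costs one extra scalar per client and round.

**Theorem 7.** *Let Assumptions 1 and 2 hold, $\alpha\le\frac1{L(1+m)}$ and $\lambda\le\frac12$. With the rates (4),*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{4\Delta_f}{\alpha\kappa T}+\frac{32L\Delta_g\lambda^2}{\kappa^2}.$$

Assumption 2 is more restrictive, because it forces the memory gradient to vanish wherever $\nabla f$ does. We remove it by changing how the memory is read.

At $t=0$, each client stores $T$ blocks of $B=\lceil\sqrt T\max_ip_i\rceil$ points, drawn independently and uniformly from $\mathcal P^i$. It never accesses $\mathcal P^i$ again. Let $F_t$ be the $p$-weighted average loss on the clients' $t$-th blocks. With $\eta=1/\sqrt T$, replace the memory gradient by the recursive estimator of Cutkosky and Orabona (2019):

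$$v_0=\nabla F_0(x_0),\qquad v_t=\nabla F_t(x_t)+(1-\eta)\big(v_{t-1}-\nabla F_t(x_{t-1})\big).\tag{5}$$

**Theorem 8.** *Suppose only Assumption 1. Run C-FLAG with (4), (5), $\alpha=\frac1{4L}$ and $0<\lambda\le T^{-1/3}$. Then*

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{66L\,(f(x_0)+\lambda\Delta_g)}{T}+4L\Delta_g\lambda^2 .$$

*For $\lambda=1/\sqrt T$, this is at most $70L(f(x_0)+g(x_0))/T$.*

*Suppose also that $f(x_0)\le\lambda\Delta_g$, and let $\tau$ be independent and uniform on $\{0,\dots,T-1\}$. Then, with probability at least $4/5$, $R(x_\tau)^2\le CL\Delta_g/(\lambda T)$ for an absolute constant $C$.*

Both rates in (2) now hold for the true past loss, with no assumption on bias, variance, gradient size or heterogeneity. The price is memory: with equal weights, each client stores $T\lceil\sqrt T/N\rceil$ points.

## 6 RELATED WORKS AND DISCUSSIONS

**Convergence of Continual Learners:** The closest work is Keshri et al. (2025), which builds on the centralized, mini-batch $O(1/\sqrt T)$ analysis of Han et al. (2023). Xu and Li (2026) state an $O(\sqrt{E/(NT)})$ rate for the sum of all task losses. Their setting differs from ours: it has no replay, stochastic gradients and partial participation. Shah et al. (2026) regulate forgetting with virtual queues and evaluate the trade-off empirically.

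**Comparison with Bilevel and Penalty Methods:** Our two-task criterion is that of Cao et al. (2025) for non-convex simple bilevel optimization. For bounded $\nabla g$ and any $p\ge0$, their Theorem 5.5 gives, in our notation,

$$\|\nabla f^\dagger\|^2=O(T^{-2/(3+p)}),\qquad (R^\dagger)^2=O(T^{-(1+p)/(3+p)}).$$

These rates lie on the curve $\varepsilon^2\delta^2\asymp1/T$, and their bounds keep this order at a warm start. Theorem 6 shows that this curve is optimal for fixed $\Delta^\dagger>0$. At a warm start, Theorems 4 and 6 show that the optimal curve is $\varepsilon\delta^2\asymp1/T$. Further algorithms for the bilevel problem appear in Ahmadi et al. (2026), for stochastic oracles, and in Merchav and Sabach (2026). We do not compare rates with those two works.

The potential $f^\dagger+\lambda g$ behind Theorem 4 is the classical penalty function. Under Polyak–Łojasiewicz conditions it is analyzed by Shen et al. (2023), and by Goyens and Grapiglia (2026), who obtain an $O(\varepsilon^{-1}\delta^{-2})$ upper bound for equality constraints. The benefit of a nearly feasible start is also known for penalty methods (see Li et al., 2026). Theorem 4 needs no Polyak–Łojasiewicz condition and allows stale local steps. The main new element is the matching lower bound.

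**Sources of the Techniques:** Lemma 1 simplifies the drift estimates of FedTrack (Mitra et al., 2021) and of Keshri et al. Lemma 2 treats the current task as a bias, in the manner of Ajalloeian and Stich (2020). The chain, random rotation and soft projection in Lemma 5 are due to Carmon et al. (2020). Splitting a chain between two machines goes back to Arjevani and Shamir (2015); see also Woodworth et al. (2021) and Patel et al. (2022). We add robustness to the weights $\nu_i$ and the two-task constructions of Theorem 6. In Theorem 8, bounding the variance by the loss follows Khaled and Richtárik (2023).

## 7 EXAMPLES AND DISCUSSIONS

In place of experiments, we give two one-dimensional instances that delimit Theorem 3.

**Proposition 9.** *Both instances below satisfy the three numbered assumptions of Keshri et al. (2025).*

1. *For each $m\in(1,4)$, there is an instance with a uniformly sampled frozen memory, bounded gradients and $\|b_t\|^2\le m\|\nabla f(x_t)\|^2$ that has the following property. If $\alpha\le1/L$ and $\beta_t\le\alpha(\sqrt m-1)/2$, then $\mathbb E\|\nabla f(x_t)\|^2\ge3/8$ for all $t$.*
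2. *For each $\zeta\in(0,1]$, there is an instance with $f^\dagger=f$, violating Assumption 3, on which $\alpha=1/L$ and $\beta_t=c/\sqrt T$ give $\min_t\|\nabla f(x_t)\|^2=\Omega(T^{-(1+\zeta)/(2+\zeta)})$.*

The first instance shows that (1), which is stated for every $m>0$, needs a restriction when the memory is frozen. Uniform sampling gives zero mean bias at each fixed point, but $x_t$ depends on the sample.

The second shows that, without a condition such as Assumption 3, the constant rate $c/\sqrt T$ cannot guarantee any exponent above $1/2$. The adaptive rate (4) restores the exponent $1$.

Finally, if one keeps exactly the three numbered assumptions of Keshri et al., suitable constant step sizes give $O(1/T)$ on both tasks.

**Proposition 10.** *Let Assumption 1 hold. Suppose that at all iterates $\|\nabla f_i^\dagger-\nabla f_i\|^2\le m_i\|\nabla f_i\|^2$ with $m_i<1$, and $\|\nabla f_i^\dagger\|\le r\|\nabla g\|$. With $\beta_t=\frac1{8LE}$ and $\alpha=\frac1{16Lr}$,*

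$$\frac1T\sum_{t<T}\|\nabla g(x_t)\|^2\le\frac{32L\Delta_g}T,\qquad \frac1T\sum_{t<T}\|\nabla f_i(x_t)\|^2\le\frac{32r^2L\Delta_g}{(1-\sqrt{m_i})^2\,T}\quad\text{for all }i.$$

## 8 CONCLUSIONS AND FUTURE WORK

We showed that C-FLAG converges on the past task at the rate $O(1/T)$. We also showed that its joint round complexity (3) is optimal among first-order federated protocols. An adaptive rate and a recursive memory gradient give the same warm-start rates under smoothness and nonnegativity alone.

Our upper bounds assume full participation and one exact current-task gradient per round, as C-FLAG does. The lower bound needs high dimension. Theorem 8 stores on the order of $T^{3/2}$ points for fixed $N$, and we do not know the smallest memory that suffices.

---

# Supplementary Material

## S1 PROOFS OF THE UPPER BOUNDS

A nonnegative $L$-smooth function $\ell$ satisfies

$$\|\nabla\ell(x)\|^2\le2L\ell(x),\tag{6}$$

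because $0\le\ell(x-\nabla\ell(x)/L)\le\ell(x)-\|\nabla\ell(x)\|^2/(2L)$. In one-round estimates, gradients without an argument are evaluated at $x_t$.

### S1.1 Essential Lemmas and Proofs

**Proof of Lemma 1.** Let

$$e^i_k=\frac1{|\mathcal C^i|}\sum_{j}\Big(\nabla g_{i,j}\big(x^i_{t,\tau^i_{k,j}}\big)-\nabla g_{i,j}(x_t)\Big),$$

so that $x^i_{t,k+1}=x^i_{t,k}-\beta_t(\nabla g+e^i_k)$. We claim that $\|x^i_{t,k}-x_t\|\le2\beta_tk\|\nabla g\|$ for $k\le E$. This holds for $k=0$. If it holds up to some $k<E$, smoothness gives

$$\|e^i_k\|\le2L\beta_tk\|\nabla g\|\le\|\nabla g\|.$$

The next step then has length at most $2\beta_t\|\nabla g\|$, which proves the claim.

The server update has the stated form with $\alpha\xi_t=\beta_t\sum_ip_i\sum_{k<E}e^i_k$. Hence

$$\alpha\|\xi_t\|\le L\beta_t^2E(E-1)\|\nabla g\|=\theta L\alpha^2\lambda_t^2\|\nabla g\|.\qquad\blacksquare$$

**Proof of Lemma 2.** Put $s=L\alpha\le\frac1{1+m}$ and $u=\lambda_t\nabla g+\xi_t$. Since $L\alpha\lambda_t\le\frac12$, Lemma 1 gives $\|u\|\le\frac32\lambda_t\|\nabla g\|$. By smoothness,

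$$\frac{f(x_{t+1})-f(x_t)}\alpha\le-\underbrace{\Big(\langle\nabla f,v_t\rangle-\frac s2\|v_t\|^2\Big)}_{X}-\langle\underbrace{\nabla f-sv_t}_{Y},u\rangle+\frac s2\|u\|^2 .$$

Note that $Y=(1-s)\nabla f-sb_t$. In case (a),

$$X\ge\tfrac12(\|\nabla f\|^2-\|b_t\|^2)\ge\tfrac\kappa2\|\nabla f\|^2,\qquad\|Y\|\le\|\nabla f\|.$$

In case (b),

$$\mathbb E_tX\ge\Big(1-\frac{s(1+m)}2\Big)\|\nabla f\|^2\ge\frac\kappa2\|\nabla f\|^2,\qquad \mathbb E_t\|Y\|^2\le\big(1-2s+s^2(1+m)\big)\|\nabla f\|^2\le\|\nabla f\|^2.$$

Now use $|\langle Y,u\rangle|\le\frac\kappa4\|Y\|^2+\frac1\kappa\|u\|^2$. The total coefficient of $\|u\|^2$ is at most $\frac3{2\kappa}$, and $\frac32\cdot\frac94\le4$. In case (a) no expectation was needed. $\blacksquare$

### S1.2 Proofs of the Theorems

**Proof of Theorem 3.** Lemma 2 applies because $\beta_tE\le\alpha\lambda\le\frac1{12L}$. Assumptions 2 and 3 give

$$\mathbb E\|\nabla g\|^2\le2G^2+2\,\mathbb E\|v_t\|^2\le2G^2+4(1+m)\,\mathbb E\|\nabla f\|^2 .$$

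Since $16(1+m)\lambda^2/\kappa\le\kappa/9$ and $\frac14-\frac19\ge\frac18$, we obtain

$$\mathbb E[f(x_{t+1})-f(x_t)]\le-\frac{\alpha\kappa}8\,\mathbb E\|\nabla f\|^2+\frac{8\alpha\lambda^2G^2}\kappa .$$

Summing over $t<T$ gives the first bound. The second is the case $\lambda=cEL(1+m)/\sqrt T$. In case (a), every inequality holds on each run. $\blacksquare$

**Proof of Theorem 4.** Let $H=f^\dagger+\lambda g$ and $d_t=\nabla H(x_t)$. The function $H$ is $\frac{13}{12\alpha}$-smooth, and $x_{t+1}=x_t-\alpha(d_t+\xi_t)$ by Lemma 1. Thus

$$H(x_{t+1})-H(x_t)\le\alpha\Big(-\tfrac{11}{24}\|d_t\|^2+\tfrac1{12}\langle d_t,\xi_t\rangle+\tfrac{13}{24}\|\xi_t\|^2\Big).$$

For $t<\tau$ we have $\|d_t\|>\rho$ and $\|\xi_t\|\le\theta\lambda^2\|\nabla g\|\le\frac12\|d_t\|$. The right side is then at most $-\frac{27}{96}\alpha\|d_t\|^2<-\frac14\alpha\rho^2$.

If $\tau\ge T$, then $H$ falls by more than $\Delta^\dagger+\lambda\Delta_g\ge H(x_0)-\inf H$, which is impossible. So $\tau<T$, and $H(x_t)\le H(x_0)$ for $t\le\tau$. For these $t$ it follows that

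$$f^\dagger(x_t)\le f^\dagger(x_0)+\lambda\Delta_g,\qquad g(x_t)\le\Delta_g+\Delta^\dagger/\lambda .$$

Write $a=\|\nabla f^\dagger(x_\tau)\|$ and $\Gamma=\|\nabla g(x_\tau)\|$. For either choice of $G$ we have $\Gamma\le G+a$, by Assumption 3 or by (6). Hence

$$a\le\|d_\tau\|+\lambda\Gamma\le\rho+\tfrac76\lambda(G+a).$$

Since $\frac76\lambda\le\frac7{72}$, this gives $a\le2(\rho+\lambda G)$.

Taking $\mu=1/\lambda$ gives $R^\dagger(x_\tau)\le\|d_\tau\|/\lambda$, which suffices if $\|d_\tau\|\le\rho$. Otherwise $\|d_\tau\|\le2\theta\lambda^2\Gamma$. Then $a\le\frac7{72}\Gamma$, so $\Gamma\le\frac{72}{65}G$ and $R^\dagger(x_\tau)\le2\theta\lambda\Gamma\le3\theta\lambda G$.

Finally, Assumption 2(a) implies $(1-\sqrt m)\|\nabla f(x_\tau)\|\le a$. $\blacksquare$

## S2 PROOF OF THE LOWER BOUND

### S2.1 Proof of Lemma 5

**The chain.** Fix a smooth nondecreasing function $S$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Let $\Phi(u)=\pi+2\arctan u$. For $a\in\mathbb R^K$, set $a_0=1$ and define the links

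$$q_j(a)=S(-a_{j-1})\Phi(-a_j)-S(a_{j-1})\Phi(a_j),\qquad j=1,\dots,K.$$

Since $\Phi>0$ and $\Phi'(u)=2/(1+u^2)$, they have three properties.

- (L1) All partial derivatives of $q_j$ are nonpositive.
- (L2) If $|a_{j-1}|\ge1>|a_j|$, then $\partial_jq_j(a)\le-1$.
- (L3) If $|a_{j-1}|<\frac12$, then $q_j$ vanishes near $a$.

Let $P_1$ be the sum of the odd links and $P_2$ the sum of the even links. Within each sum, the links involve disjoint coordinates. The functions $S$ and $\Phi$, their first two derivatives, $uS'(u)$ and $u\Phi'(u)$ are all bounded. So there is an absolute constant $A_0\ge1$ with

$$|P_i(a)|,\ \ \|\nabla P_i(a)\|^2,\ \ |\langle a,\nabla P_i(a)\rangle|\ \le\ A_0K,\qquad\|\nabla^2P_i(a)\|\le A_0.\tag{7}$$

Let $D=100A_0K$. Let $U\in\mathbb R^{d\times K}$ have uniformly random orthonormal columns $u_1,\dots,u_K$. For $z\in\mathbb R^d$, put

$$\sigma=\sqrt{1+\|z\|^2/D^2},\qquad\bar z=z/\sigma,\qquad a=U^\top\bar z,$$

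and define

$$c_i(z)=P_i(a)-P_i(0)+D(\sigma-1).$$

Then $\|\bar z\|<D$. The Jacobian of $z\mapsto\bar z$ is $J=\sigma^{-1}(I-\bar z\bar z^\top/D^2)$, and

$$\nabla c_i(z)=JU\nabla P_i(a)+\bar z/D.\tag{8}$$

**Part 1.** We have $\|J\|\le1$. The map $\sigma^{-1}$ is $\frac1D$-Lipschitz and $\bar z\bar z^\top/D^2$ is $\frac2D$-Lipschitz, so $J$ is $\frac3D$-Lipschitz. By (7) and (8), $\nabla c_i$ has Lipschitz constant at most

$$A_0+(3\sqrt{A_0K}+1)/D\le A_0+1.$$

Also $c_i(0)=0$, $c_i\ge-2A_0K$ and $\|\nabla c_i\|^2\le(\sqrt{A_0K}+1)^2\le4A_0K$. Take $A=4A_0$.

**The gradient is large whenever $|a_K|<1$.** Let $\nu_1,\nu_2\in[1,3]$. Suppose first that $\|z\|\le D$, so that $\sigma\le\sqrt2$. Let $j\ge1$ be the first index with $|a_j|<1$. By (8),

$$\langle u_j,\nabla c_i(z)\rangle=\frac{\partial_jP_i(a)}\sigma+a_j\Big(\frac1D-\frac{\langle a,\nabla P_i(a)\rangle}{\sigma D^2}\Big).$$

The second term has absolute value at most $0.02$. By (L1) and (L2),

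$$\Big\langle u_j,\sum_i\nu_i\nabla c_i(z)\Big\rangle\le-\frac1{\sqrt2}+0.12<-\frac12 .$$

Suppose instead that $\|z\|>D$. Then $\|\bar z\|>D/\sqrt2$, and for each $i$,

$$\Big\langle\frac{\bar z}{\|\bar z\|},\nabla c_i(z)\Big\rangle=\Big(1-\frac{\|\bar z\|^2}{D^2}\Big)\frac{\langle a,\nabla P_i(a)\rangle}{\sigma\|\bar z\|}+\frac{\|\bar z\|}D\ge-\frac{\sqrt2}{100}+\frac1{\sqrt2}>\frac12 .$$

In both cases $\|\sum_i\nu_i\nabla c_i(z)\|>\frac12$.

**The output has $|a_K|<1$ with probability at least $1/2$.** Fix the random seed of the protocol. Consider a surrogate run in which, during exchange $n=1,2,\dots$, client $i$ is answered with all links $j>n$ deleted from $P_i(a)$.

Let $k=k(i,n)$ be the element of $\{n-1,n\}$ with the parity of $i$. The truncated function of client $i$ depends on $U$ only through $u_1,\dots,u_k$. By induction, everything shared before exchange $n$ depends only on $u_1,\dots,u_{n-1}$. So every query of client $i$ in exchange $n$ is a function of $u_1,\dots,u_k$. The output is a function of $u_1,\dots,u_{K-1}$, and for it we set $k=K-1$.

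Take any such point $z$ and any $j>k$. Given $u_1,\dots,u_k$, the vector $u_j$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Markov's inequality for $\langle u_j,\bar z\rangle^2$ gives

$$\Pr\big(|\langle u_j,\bar z\rangle|\ge\tfrac12\big)\le\frac{4D^2}{d-K}.$$

Pad the protocol so that each client makes exactly $Q$ queries per exchange. There are then at most $K(2KQ+1)$ such events. For large $d$, with probability at least $1/2$ none of them occurs.

Suppose none occurs. Every deleted link of client $i$ has index $j\ge k+2$, so $|a_{j-1}|<\frac12$ at the query. By (L3), that link vanishes near the query. The surrogate answers therefore equal the true answers, and the two runs coincide. The output has $|a_K|<\frac12$, which proves part 2. $\blacksquare$

### S2.2 Proof of Theorem 6

Let $c_0=1/(8192A^2)$ and $K=T+1$. One term of (3) is at least $T^\star/2$, so at least one of the following holds:

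$$\text{(I)}\quad K\le\frac{L\Delta_gG}{4096A^2\varepsilon\delta^2},\qquad\qquad\text{(II)}\quad K\le\frac{L\Delta^\dagger G^2}{4096A^2\varepsilon^2\delta^2}.$$

The variable is $x=(z,y_1,y_2)\in\mathbb R^{d+2}$, with $x_0=0$. There are two clients of weight $\frac12$. Each has one current sample and one past sample, which it stores, so $f^\dagger=f$. Put $W=\Delta_g/(2G)$.

**Current task.** Let $\chi$ vanish on $(-\infty,-W-\frac G{2L}]$. Let $\chi'$ rise from there with slope $L$, and equal $G/2$ on $[-W,\infty)$. Both clients have the current loss

$$g(x)=\chi(y_1)+\chi(y_2).$$

It is nonnegative and $L$-smooth, with $\|\nabla g\|\le G$ and $g(0)=GW+\frac{G^2}{4L}\le\Delta_g$.

**Building blocks for the past task.** Define $\varphi\ge0$ by $\varphi(0)=0$ and

$$\varphi'(u)=\begin{cases}8\varepsilon u/W,&|u|\le W/2,\\4\varepsilon\,\mathrm{sign}(u),&|u|>W/2.\end{cases}$$

Its smoothness constant is $8\varepsilon/W=16\varepsilon G/\Delta_g\le G^2/(4\Delta_g)\le L/2$. Moreover, $|\varphi'(u)|\le2\varepsilon$ implies $|u|\le W/4$.

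For scales $h,s>0$, let $C_i(z)=hs\,c_i(z/s)$, with $c_i$ from Lemma 5. Then $C_i$ is $\frac{Ah}s$-smooth, $C_i(0)=0$, $C_i\ge-AKhs$ and $\|\nabla C_i\|^2\le AKh^2$.

In both cases below, one query to $c_i$ answers a query to $f_i$. By Lemma 5 and averaging, there is a fixed pair $c_1,c_2$ for which, with probability at least $1/2$, the output satisfies

$$\|\nu_1\nabla C_1(z)+\nu_2\nabla C_2(z)\|>h/2\quad\text{for all }\nu_1,\nu_2\in[1,3].\tag{9}$$

It remains to show that (9) is incompatible with

$$\|\nabla f(x)\|\le\varepsilon\quad\text{and}\quad\|\nabla g(x)+\mu\nabla f(x)\|\le\delta\ \text{ for some }\mu\ge0.\tag{10}$$

**Case (I).** Take $h=8\delta/G$, $s=16A\varepsilon h/L$ and

$$f_i(x)=\varphi(e_i),\qquad e_i=y_i-C_i(z).$$

Then $f_i\ge0=f_i(0)$, so this is a warm start. Condition (I) says exactly that

$$AKhs=16A^2K\varepsilon h^2/L\le W/2.$$

Hence $C_i\ge-W/2$. The gradient $\nabla f_i=\varphi'(e_i)\nabla e_i$ has Lipschitz constant at most

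$$\frac{8\varepsilon}W(1+AKh^2)+4\varepsilon\frac{Ah}s\le\frac L2+\frac L{4A}+\frac L4\le L .$$

Assume (10). Since $\partial_{y_i}f=\varphi'(e_i)/2$, we get $|e_i|\le W/4$. Thus $y_i\ge-W$ and $\partial_{y_i}g=G/2$. The $y_i$-coordinate of the residual gives

$$\Big|\frac G2+\frac{\mu\varphi'(e_i)}2\Big|\le\delta\le\frac G4 ,$$

so $\nu_i:=-2\mu\varphi'(e_i)/G$ lies in $[1,3]$. The $z$-block of the residual equals $\frac G4\sum_i\nu_i\nabla C_i(z)$. By (9), its norm exceeds $Gh/8=\delta$, which contradicts (10).

**Case (II).** Take $h=16\varepsilon\delta/G$, $s=Ah/L$ and

$$f_i(x)=\varphi(y_i)+C_i(z)+\Delta^\dagger .$$

This function is $L$-smooth, because its two nonconstant terms are $L$-smooth and involve different variables. By (II), $AKhs=A^2Kh^2/L\le\Delta^\dagger$. So $f_i\ge0$, and $f(0)=\Delta^\dagger$.

Assume (10). Then $|\varphi'(y_1)|\le2\varepsilon$, so $|y_1|\le W/4$ and $\partial_{y_1}g=G/2$. The $y_1$-coordinate of the residual forces $\mu\varepsilon\ge G/4$. The $z$-block equals $\frac\mu2(\nabla C_1+\nabla C_2)$. By (9), its norm exceeds $\frac G{8\varepsilon}\cdot\frac h2=\delta$, which again contradicts (10). $\blacksquare$

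**Remark.** Take instead $f_i=C_i+\Delta_f$ with $h=4\varepsilon$ and $s=Ah/L$, and let $g$ be constant. If $K\le L\Delta_f/(16A^2\varepsilon^2)$, then $f_i\ge0$, and (9) gives $\|\nabla f\|>\varepsilon$. This recovers the known single-task bound (Carmon et al., 2020; Patel et al., 2022). It shows that the order $1/T$ in Theorem 3 is optimal even with no requirement on the current task.

## S3 ANALYSIS OF ADAPTIVE RATES

By (4) and (6),

$$\lambda_t^2\|\nabla g(x_t)\|^2\le2L\lambda^2\Delta_g.\tag{11}$$

**Proof of Theorem 7.** We have $\beta_tE\le\alpha\lambda\le\frac1{2L}$. Insert (11) into Lemma 2 and sum over $t<T$. $\blacksquare$

**Proof of Theorem 8.** For the analysis only, draw one more block so that $v_T$ is defined.

*Estimation error.* Let $n_t(x)=\nabla F_t(x)-\nabla f(x)$, which has mean zero for fixed $x$. The samples are independent and $p_i^2/B\le\eta p_i$. So (6) and smoothness give, for fixed $x$ and $y$,

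$$\mathbb E\|n_t(x)\|^2\le2\eta Lf(x),\qquad\mathbb E\|n_t(x)-n_t(y)\|^2\le\eta L^2\|x-y\|^2 .$$

By (5),

$$b_{t+1}=(1-\eta)b_t+\big(n_{t+1}(x_{t+1})-n_{t+1}(x_t)\big)+\eta\,n_{t+1}(x_t).$$

Block $t+1$ is independent of $(b_t,x_t,x_{t+1})$. The last two terms therefore have conditional mean zero, and

$$\mathbb E\|b_{t+1}\|^2\le(1-\eta)\mathbb E\|b_t\|^2+2\eta L^2\,\mathbb E\|x_{t+1}-x_t\|^2+4\eta^3L\,\mathbb Ef(x_t).\tag{12}$$

*Descent.* Define $\Psi(u)=u$ for $0\le u\le\Delta_g$, and $\Psi(u)=2\sqrt{\Delta_gu}-\Delta_g$ for $u>\Delta_g$. This function is nonnegative and concave, and $\Psi'(g(x_t))=w_t$.

Let $H=f+\lambda\Psi(g)$ and $d_t=\nabla f(x_t)+\lambda_t\nabla g(x_t)$. By concavity, $H(x_{t+1})-H(x_t)$ is at most the corresponding increment of the $2L$-smooth function $f+\lambda_tg$. By Lemma 1, $x_{t+1}-x_t=-\alpha(d_t+b_t+\xi_t)$. Therefore

$$\begin{aligned}H(x_{t+1})-H(x_t)&\le-\frac\alpha2\|d_t\|^2+\frac\alpha2\|b_t+\xi_t\|^2-\Big(\frac1{2\alpha}-L\Big)\|x_{t+1}-x_t\|^2\\&\le-\frac\alpha2\|d_t\|^2+\alpha\|b_t\|^2+\alpha\|\xi_t\|^2-L\|x_{t+1}-x_t\|^2 .\end{aligned}\tag{13}$$

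Lemma 1, (11) and $\lambda^3\le1/T$ give $\alpha\|\xi_t\|^2\le\lambda^4\Delta_g/32\le\lambda\Delta_g/(32T)$.

*Telescoping.* Let $V_t=\mathbb E\big[H(x_t)+\frac\alpha\eta\|b_t\|^2\big]$. Add $\alpha/\eta$ times (12) to the expectation of (13). Using $2\alpha L^2\le L$, $4\alpha L\eta^2=1/T$ and $\mathbb Ef(x_t)\le V_t$, we get

$$V_{t+1}\le\Big(1+\frac1T\Big)V_t-\frac\alpha2\,\mathbb E\|d_t\|^2+\frac{\lambda\Delta_g}{32T}.$$

Put $\Lambda=f(x_0)+\lambda\Delta_g$. Since $V_0\le\frac32f(x_0)+\lambda\Delta_g$, we have $V_0+\lambda\Delta_g/32\le\frac32\Lambda$. Divide the recursion by $(1+1/T)^{t+1}$ and sum. As $(1+1/T)^T\le e$,

$$V_t\le\frac{3e}2\Lambda\quad(t\le T),\qquad\frac1T\sum_{t<T}\mathbb E\|d_t\|^2\le\frac{12eL\Lambda}T\le\frac{33L\Lambda}T.\tag{14}$$

By (11), $\|\nabla f(x_t)\|^2\le2\|d_t\|^2+4L\lambda^2\Delta_g$. This proves the first claim.

*Current task.* Suppose $f(x_0)\le\lambda\Delta_g$, so that $\Lambda\le2\lambda\Delta_g$. The definition of $\Psi$ gives $1/w_t\le1+\Psi(g(x_t))/(2\Delta_g)$. By (14),

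$$\mathbb E[1/w_\tau]\le1+\frac{3e}2\le6,\qquad\mathbb E\|d_\tau\|^2\le\frac{66L\lambda\Delta_g}T .$$

By Markov's inequality, with probability at least $4/5$ we have both $1/w_\tau\le60$ and $\|d_\tau\|^2\le660L\lambda\Delta_g/T$. Taking $\mu=1/\lambda_\tau$ gives $R(x_\tau)\le\|d_\tau\|/(\lambda w_\tau)$, which proves the second claim. $\blacksquare$

## S4 PROOFS FOR THE EXAMPLES

**Proof of Proposition 9.** Both instances have $E=1$.

*Part 1.* Let $\zeta=\sqrt m-1\in(0,1)$, and put

$$\phi(x)=1-\cos x,\qquad\psi(x)=-\cos x+\tfrac\zeta2\sin^2x .$$

There are two clients of weight $\frac12$, both with current loss $\phi$. Client 1 has the two past losses $4\phi\pm2\psi+3$. Client 2 has the single past loss $4-2\phi$. Each client stores one uniformly chosen past sample.

All losses are nonnegative and $8$-smooth, with bounded gradients. We have $f'=\sin x$, and the bias is $\pm\psi'=\pm(1+\zeta\cos x)\sin x$, so $b_t^2\le mf'(x_t)^2$. The client-wise assumptions of Keshri et al. hold with $m_1=m/4$, $m_2=0$ and $r_i=8$.

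With probability $\frac12$, client 1 stores the loss with the minus sign. Then $(f^\dagger)'=-\zeta\sin x\cos x$, and the update is

$$x\mapsto x+(\alpha\zeta\cos x-\beta_t)\sin x .$$

For $\alpha\le\frac18$ and $0\le\beta_t\le\alpha\zeta/2$, this map is increasing. It does not move $\pi/3$ to the left or $\pi/2$ to the right, so it preserves $[\pi/3,\pi/2]$. Starting from $x_0=\pi/2$, we get $f'(x_t)^2\ge\frac34$ for all $t$ on this event.

*Part 2.* Take one client with $f=f^\dagger=(1+x^2)^{-\zeta/2}$, $g=x^2/2$ and $x_0=1$. Then

$$f'(x)=-\zeta x(1+x^2)^{-1-\zeta/2},\qquad f''(x)=\zeta(1+x^2)^{-2-\zeta/2}\big((1+\zeta)x^2-1\big).$$

So we may take $L=1$. Also $|f'|\le\min\{1,|g'|\}$, and $|f'|$ decreases on $[1,\infty)$. With $\alpha=1$ and $\beta=c/\sqrt T$, the update is

$$M(x)=x\big(1+\zeta(1+x^2)^{-1-\zeta/2}-\beta\big).$$

For large $T$ we have $\beta\le\frac12$, and $M$ has a fixed point $x_\beta\ge2$ with $x_\beta=\Theta(\beta^{-1/(2+\zeta)})$. If $1\le x\le x_\beta$, then $x\le M(x)\le x+1$. If $x>x_\beta$, then $x/2\le M(x)\le x$. Hence all iterates lie in $[1,x_\beta+1]$, and

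$$f'(x_t)^2\ge f'(x_\beta+1)^2=\Theta\big(\beta^{2(1+\zeta)/(2+\zeta)}\big)=\Theta\big(T^{-(1+\zeta)/(2+\zeta)}\big).\qquad\blacksquare$$

**Proof of Proposition 10.** Here $\lambda_t=2r$. Put $\gamma=\alpha\lambda_t=\frac1{8L}$. By Lemma 1, $x_{t+1}=x_t-\gamma(\nabla g+u)$, where $u=(v_t+\xi_t)/(2r)$ satisfies $\|u\|\le(\frac12+\frac18)\|\nabla g\|$. By smoothness,

$$g(x_{t+1})-g(x_t)\le-\frac\gamma2\big(\|\nabla g\|^2-\|u\|^2\big)\le-\frac\gamma4\|\nabla g\|^2 .$$

Summing over $t<T$ gives the first bound. The second follows from $(1-\sqrt{m_i})\|\nabla f_i\|\le\|\nabla f_i^\dagger\|\le r\|\nabla g\|$. $\blacksquare$
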